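\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\pf}{\noindent\textbf{Proof.} }

\begin{document}

\begin{center}
{\sc \Large How many experts does nonparametric\\[2mm] sequential prediction need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The universally consistent kernel and nearest neighbor strategies for stationary ergodic time series combine infinitely many experts for each memory length $k$. We study how far this number can be reduced when the side information has dimension $d\ge1$ and the response has a finite fourth moment. For the moving-window strategy the answer is exponential in $dk$. An explicit grid of at most $e^{15dk}$ radii preserves universal consistency, while for an absolute constant $c>0$ no choice of $e^{cdk}$ radii does, however the experts are weighted. For the exponentially weighted nearest neighbor strategy, no finite number of neighbor fractions per memory length is enough. These counterexamples have bounded responses and unbounded side information.
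\end{abstract}

\section{Introduction}

A forecaster who has no parametric model can look for earlier occurrences of the present situation and average what followed them. This requires two choices: how many past observations describe a situation, and how close two situations must be to count as alike. Without mixing conditions, the usual tuning rules of nonparametric statistics can fail (Gy\"orfi, Morvai and Yakowitz \cite{GMY}). The remedy proposed by Gy\"orfi and Lugosi \cite{GL}, and in related form by Nobel \cite{Nobel}, is to run all choices in parallel as {\it experts} and to weight them by their record. Gy\"orfi and Ottucs\'ak \cite{GO} carried this out for histograms and unbounded responses. Biau, Bleakley, Gy\"orfi and Ottucs\'ak \cite{BBGO} did so for kernel and nearest neighbor experts.

We work in the setting of \cite{BBGO}. Fix $d\ge1$, and let $\mathcal C$ be the class of stationary ergodic processes $\{(X_n,Y_n)\}_{-\infty}^{\infty}$ in $\R^d\times\R$ with $\EXP Y_0^4<\infty$. No moment condition is placed on the side information $X_n$. Write $X_s^t=(X_s,\ldots,X_t)$. A strategy $g$ predicts $Y_n$ by $g_n=g_n(X_1^n,Y_1^{n-1})$ and incurs the loss
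\[
L_n(g)=\frac1n\sum_{t=1}^n(g_t-Y_t)^2 .
\]
By a theorem of Algoet \cite{Algoet}, every strategy satisfies, almost surely,
\begin{equation}\label{algoet}
\liminf_{n\to\infty}L_n(g)\ge L^*:=\EXP\left(Y_0-\EXP\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}\right)^2 .
\end{equation}

\begin{defi}
We call $g$ universally consistent if $L_n(g)\to L^*$ almost surely for every process in $\mathcal C$.
\end{defi}

The experts of \cite{BBGO} form an array $h^{(k,\ell)}$, where $k$ is the memory length, or {\it order}, and $\ell$ indexes the resolution. The consistency theorems there assume that for {\it each fixed} $k$ the radii, or the fractions of neighbors, tend to zero as $\ell\to\infty$. Every order therefore carries infinitely many experts, although the experiments of that paper use ten. For histograms one expert per order is enough, since order and resolution may be increased together. One might expect the same of the other two strategies, which are presented in \cite{BBGO} as more flexible and more robust.

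We show that the three strategies differ sharply in this respect. The number of experts of order $k$ needed for universal consistency over $\mathcal C$ is as follows.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
histogram (known) & moving window & nearest neighbor\\
\hline
$1$ & $\exp(\Theta(dk))$ & no finite number suffices\\
\hline
\end{tabular}
\end{center}
The counterexamples in \cite{GMY} for local averaging concern a single estimate with prescribed tuning. Here one process has to defeat a whole array at once, including the experts that have so far found only a few matches. We know of no earlier lower bound on the size of these arrays, and of no earlier proof that finitely many moving windows per order can be universally consistent.

Several ideas come from elsewhere. Preiss \cite{Preiss} showed that averages over small balls can be wrong almost everywhere in infinite dimension, and C\'erou and Guyader \cite{CG} drew the consequence for nearest neighbors. In finite dimension, the norms of ball averages can grow exponentially (Aldaz \cite{Aldaz}). Our kernel lower bound needs such an effect at every scale for a single product measure. We obtain it from a phenomenon known in lossy compression: random strings that fall near a typical string tend to be atypical (Zamir and Rose \cite{ZR}). The change of measure is the one used by Dembo and Kontoyiannis \cite{DK}, and the use of analyticity is in the spirit of Rose \cite{Rose}. Our upper bound adapts the energy increment proof of the quantitative Lebesgue differentiation theorem (Tao \cite{Tao}) to arbitrary measures, using random dyadic grids as in Nazarov, Treil and Volberg \cite{NTV}.

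Section 2.1 recalls the histogram case. Sections 2.2 and 2.3 state the results for moving windows and nearest neighbors, and Section 3 contains the proofs.

\section{The number of experts per order}

For a given order $k$, put
\[
Z_t=(X_{t-k}^t,Y_{t-k}^{t-1})\in\R^{N_k}\times\R^k,\qquad N_k=d(k+1),\qquad D_k=N_k+k .
\]
At time $n$ an expert selects a set $J_n^{(k,\ell)}\subset\{k+1,\ldots,n-1\}$ of matches and predicts
\[
h_n^{(k,\ell)}=T_{\min\{n^\delta,\ell\}}\Bigg(\frac{1}{|J_n^{(k,\ell)}|}\sum_{t\in J_n^{(k,\ell)}}Y_t\Bigg).
\]
Here $0/0=0$, $0<\delta<1/8$, and $T_a$ is truncation to $[-a,a]$. A {\it prior} is a probability distribution $\{q_{k,\ell}\}$ giving positive mass to each expert in use. The {\it exponentially weighted strategy} is
\begin{equation}\label{ew}
g_n=\sum_{k,\ell}v_{k,\ell,n}h_n^{(k,\ell)},\qquad
v_{k,\ell,n}\propto q_{k,\ell}\exp\left(-\frac{n-1}{\sqrt n}L_{n-1}(h^{(k,\ell)})\right),
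\end{equation}
with weights summing to one. The Euclidean norm is denoted by $\|\cdot\|$.

\subsection{Histogram-based prediction strategy}

Take nested, asymptotically fine sequences of finite partitions of $\R^d$ and $\R$. The index $t$ is a match if $Z_t$ and $Z_n$ agree after quantization by the $\ell$th partitions. Suppose that only the experts $h^{(k,k)}$ are kept. The $\sigma$-fields generated by their quantized windows increase to $\sigma(X_{-\infty}^0,Y_{-\infty}^{-1})$. By martingale convergence their limiting losses tend to $L^*$, so the consistency proof of \cite{GO} still applies. This coupling of the two indices is standard (see Morvai, Yakowitz and Gy\"orfi \cite{MYG}), and we recall it only for comparison.

\subsection{Kernel-based prediction strategies}

Suppose that order $k$ carries $m_k<\infty$ experts, with radii $r_{k,\ell},r'_{k,\ell}>0$ for $1\le\ell\le m_k$. The moving-window expert uses
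\[
J_n^{(k,\ell)}=\left\{k<t<n:\ \|X_{t-k}^t-X_{n-k}^n\|\le r_{k,\ell},\ \|Y_{t-k}^{t-1}-Y_{n-k}^{n-1}\|\le r'_{k,\ell}\right\}.
\]
Our first result shows that the limit $\ell\to\infty$ in Theorem 2.2 of \cite{BBGO} can be dispensed with.

\begin{theo}\label{th:upper}
Let $Q_k=10^{D_k}$, $m_k=2Q_k^2$ and
\[
r_{k,\ell}=r'_{k,\ell}=2^{-\ell/Q_k},\qquad 1\le\ell\le m_k .
\]
Then $m_k\le e^{15dk}$, and for every prior the moving-window strategy (\ref{ew}) is universally consistent.
\end{theo}

The main result is that exponential growth is unavoidable. It holds even if we count only the scales that are represented. Call an interval $[2^j,2^{j+1})$, $j\in\mathbb Z$, an {\it octave}, and let $b_k\le m_k$ be the number of octaves that contain at least one of $r_{k,1},\ldots,r_{k,m_k}$.

\begin{theo}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $d\ge1$, and consider any array of moving-window experts with $m_k<\infty$ for all $k$ and $b_k\le e^{cdk}$ for all large $k$. For every $\varepsilon>0$ there is a stationary ergodic process with $Y_n\in\{0,1\}$ and $\EXP Y_0^2>0$ such that
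\begin{equation}\label{fail}
L^*\le\varepsilon\,\EXP Y_0^2,\qquad \limsup_{n\to\infty}L_n(g)\ge(1-\varepsilon)\,\EXP Y_0^2\quad\mbox{almost surely},
\end{equation}
for every strategy $g$ whose prediction at each time is a convex combination of the predictions of the experts.

Moreover, there are a prior and a stationary ergodic process with $Y_n\in\{0,1\}$, $\EXP Y_0^2>0$ and bounded i.i.d.\ $X_n$ for which the strategy (\ref{ew}) satisfies (\ref{fail}).
\end{theo}

In (\ref{fail}) the series is almost perfectly predictable, yet along a subsequence the strategy gains almost nothing over the constant prediction $0$. No choice of prior or learning rate helps in the first assertion.

\begin{rem}
One expert per order is never enough, however fast its radii decrease with $k$. The grids $r_{k,\ell}=2^{-\ell}$, $\ell\le e^{o(k)}$, and $r_{k,\ell}=1/\ell$, $\ell\le\exp(e^{o(k)})$, also fail. If all $m_k$ are finite and all radii are at most $1$, universal consistency forces
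\[
\min_\ell r_{k,\ell}\le 4\cdot2^{-e^{cdk}}
\]
for infinitely many $k$. The smallest radius in Theorem \ref{th:upper}, namely $2^{-2Q_k}$, is likewise doubly exponentially small. The two theorems thus determine the order of growth of $\ln m_k$. They do not determine the best constant, and our $c$ comes from a compactness argument.
\end{rem}

The lower bound extends to continuous, nonincreasing kernels with compact support; see Remark \ref{rem:kernel}.

\subsection{Nearest neighbor-based prediction strategy}

Now each expert has a fraction $p_{k,\ell}\in(0,1)$. The set $J_n^{(k,\ell)}$ consists of the $\lfloor p_{k,\ell}n\rfloor$ indices $k<t<n$ with the smallest $\|Z_t-Z_n\|$, ties being broken by index. It is empty if $n\le k+\lfloor p_{k,\ell}n\rfloor+1$. Theorem 2.3 of \cite{BBGO} gives consistency when $p_{k,\ell}=p_\ell\to0$, for the processes in $\mathcal C$ such that
\begin{equation}\label{cont}
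\|Z_0-\mathbf s\|\ \mbox{ has a continuous distribution function for all $k$ and $\mathbf s$.}
\end{equation}
For this strategy there is no counterpart of Theorem \ref{th:upper}.

\begin{theo}\label{th:nn}
Let $d\ge1$ and suppose that $\inf_\ell p_{k,\ell}>0$ for every $k$, as happens when each order has finitely many experts. For every $\varepsilon>0$ there is a stationary ergodic process satisfying (\ref{cont}), with $|Y_n|\le2$ and with $\{X_n\}$ i.i.d.\ and independent of $\{Y_n\}$, such that for every prior the nearest neighbor strategy (\ref{ew}) satisfies
\[
L^*\le\varepsilon,\qquad\liminf_{n\to\infty}\EXP L_n(g)\ge1-\varepsilon .
\]
In particular, it is not universally consistent.
\end{theo}

The side information in this example is irrelevant noise with very heavy tails. We do not determine how many fractions are needed when $X_n$ is bounded.

\section{Proofs}

For a moving-window expert, let $B_{k,\ell}(z)$ be the product of the closed balls of radii $r_{k,\ell}$ and $r'_{k,\ell}$ around the two components of $z$. Set
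\[
\varphi_{k,\ell}(z)=\EXP\{Y_0\mid Z_0\in B_{k,\ell}(z)\}.
\]
This is defined on the support of the law of $Z_0$. Both kernel theorems use the following lemma.

\begin{lem}\label{lem:diag}
Let $P\ge1$ be an integer such that $\{(Z_{Pt},Y_{Pt})\}_t$ is stationary and ergodic, and let $\EXP|Y_0|<\infty$. The average of $Y_{-Pt}$ over those $1\le t\le n$ with $Z_{-Pt}\in B_{k,\ell}(Z_0)$ converges almost surely to $\varphi_{k,\ell}(Z_0)$.
\end{lem}

\pf Adams and Nobel \cite[Proposition 1]{AN} prove that ergodic averages converge almost surely and uniformly over any countable family of Borel functions $f$ that has an integrable envelope and for which the families of level sets $\{f\le\alpha\}$ have VC dimension bounded in $\alpha$. This applies to the functions $\IND_B(z)$ and $y\IND_B(z)$, where $B$ is a product of two balls with rational centers and radii. The indicator of any product of two closed balls is a pointwise limit of such indicators, so the convergence is uniform over all these products. We may therefore take $B=B_{k,\ell}(Z_0)$, which almost surely has positive measure. \qed

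\subsection{Proof of Theorem \ref{th:upper}}

We need two known results and a differentiation lemma.

\begin{lem}[Breiman \cite{Breiman}]\label{lem:breiman}
Let $\xi$ be a stationary ergodic process and $T$ the shift. If $f_t(\xi)\to f(\xi)$ almost surely and $\EXP\sup_t|f_t(\xi)|<\infty$, then $n^{-1}\sum_{t=1}^nf_t(T^t\xi)\to\EXP f(\xi)$ almost surely.
\end{lem}

\begin{lem}[Gy\"orfi and Ottucs\'ak \cite{GO}; Lemma 4.2 in \cite{BBGO}]\label{lem:oracle}
The strategy (\ref{ew}) satisfies
\[
L_n(g)\le\inf_{k,\ell}\left(L_n(h^{(k,\ell)})-\frac{\sqrt{n+1}}{n}\ln q_{k,\ell}\right)+\frac1{2n}\sum_{t=1}^n\frac1{\sqrt t}\sum_{k,\ell}v_{k,\ell,t}\big(h_t^{(k,\ell)}-Y_t\big)^4 .
\]
\end{lem}

Give $\R^D=\R^{N_k}\times\R^k$ the norm $|(x,y)|=\max(\|x\|,\|y\|)$, and let $B(z,r)$ be its closed balls. Put $Q=10^D$ and $r_\ell=2^{-\ell/Q}$. For a probability measure $\mu$ on $\R^D$, let $A_\ell f(z)$ be the $\mu$-average of $f$ over $B(z,r_\ell)$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$.

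\begin{lem}\label{lem:diff}
There are numbers $\zeta_D\to0$ with the following property. For every $\mu$, every $f\in L^4(\mu)$ and every bounded $\Lambda$-Lipschitz function $u$, some $\ell$ with $Q^2\le\ell<2Q^2$ satisfies
\[
\|A_\ell f-f\|_2\le\|f-u\|_2+\zeta_D\left(\Lambda+\|f\|_4\right).
\]
\end{lem}

What matters is that the coefficient of $\|f-u\|_2$ does not grow with $D$.

\medskip
\pf Put $\Gamma=9^D$. A ball of radius $2r$ is covered by at most $\Gamma$ balls of radius $r/2$, and each of these lies in $B(z,r)$ for every one of its points $z$. Hence
\[
\int_{B(x,2r)}\frac{\mu(dz)}{\mu(B(z,r))}\le\Gamma\qquad\mbox{for all }x .
\]
By the theorem of Fubini and the inequality of Jensen,
\begin{equation}\label{cover}
\|A_\ell f\|_p^p\le\Gamma\|f\|_p^p\quad(p\ge1),\qquad\int\ln\frac{\mu(B(z,2r))}{\mu(B(z,r))}\,\mu(dz)\le\ln\Gamma .
\end{equation}

Translate the dyadic grid by a uniform random vector in $[0,1)^D$. Let $E_i$ be conditional expectation under $\mu$ given the cubes of side $2^{-i}$. Independently, choose $\ell$ uniformly among the integers in $[Q^2,2Q^2)$, and write Av for the mean over both choices. Put $j=\lfloor\ell/Q\rfloor\in[Q,2Q)$ and $s=5D\le j$, and split $f$ into
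\[
f_1=E_{j-s}f,\qquad f_2=E_{j+s}f-E_{j-s}f,\qquad f_3=f-E_{j+s}f .
\]
Then
\[
A_\ell f-f=(f_1-f)+(A_\ell f_1-f_1)+A_\ell f_2+A_\ell f_3 .
\]
Since $E_{j-s}$ is an orthogonal projection, the first term satisfies
\[
\|f_1-f\|_2\le\|E_{j-s}u-f\|_2\le\|f-u\|_2+\Lambda\sqrt D\,2^{s-Q}.
\]

The second term vanishes at $z$ unless $B(z,2^{-j})$ leaves the cube of side $2^{s-j}$ containing $z$. For each $z$ this has probability at most $2D2^{-s}$. Also $\|A_\ell f_1-f_1\|_4\le2\Gamma^{1/4}\|f\|_4$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{t1}
\mathrm{Av}\,\|A_\ell f_1-f_1\|_2^2\le4\left(2D2^{-s}\Gamma\right)^{1/2}\|f\|_4^2 .
\end{equation}

Each of the orthogonal increments $E_{i+1}f-E_if$ occurs in $f_2$ for at most $2s$ of the $Q$ values of $j$. Therefore
\begin{equation}\label{t2}
\mathrm{Av}\,\|A_\ell f_2\|_2^2\le\frac{2s\Gamma}{Q}\|f\|_2^2 .
\end{equation}

For the last term, note that $r_\ell-r_{\ell+1}\ge2^{-j}/(3Q)\ge\sqrt D\,2^{-j-s}$. Every cube of side $2^{-j-s}$ that meets $B(z,r_{\ell+1})$ thus lies in $B(z,r_\ell)$, and $f_3$ has integral zero over each such cube. It follows that
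\[
(A_\ell f_3)^2\le\rho_\ell\,A_\ell(f_3^2),\qquad\mbox{where}\quad\rho_\ell(z)=1-\frac{\mu(B(z,r_{\ell+1}))}{\mu(B(z,r_\ell))}\in[0,1].
\]
Use $1-x\le-\ln x$ and sum over the $Q$ indices $\ell$ with a given $j$. The sum telescopes, and (\ref{cover}) yields $\mathrm{Av}\int\rho_\ell\,d\mu\le(\ln\Gamma)/Q$. As $\|A_\ell(f_3^2)\|_2\le4\Gamma^{1/2}\|f\|_4^2$, we get
\begin{equation}\label{t3}
\mathrm{Av}\,\|A_\ell f_3\|_2^2\le4\left(\frac{\Gamma\ln\Gamma}{Q}\right)^{1/2}\|f\|_4^2 .
\end{equation}
The coefficients in (\ref{t1})--(\ref{t3}) tend to zero as $D\to\infty$. It remains to pick a grid and an $\ell$ for which the sum of the three squared norms is at most its mean. \qed

\noindent\textbf{Proof of Theorem \ref{th:upper}.} The bound on $m_k$ follows from $D_k\le3dk$. By Lemma \ref{lem:diag} with $P=1$ and Lemma \ref{lem:breiman} with dominating function $(\ell+|Y_0|)^2$, almost surely
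\[
L_n(h^{(k,\ell)})\to e_{k,\ell}:=\EXP\left(T_\ell(\varphi_{k,\ell}(Z_0))-Y_0\right)^2 .
\]
The last term in Lemma \ref{lem:oracle} is at most $4n^{-1}\sum_{t\le n}(t^{4\delta}+Y_t^4)/\sqrt t$, which tends to zero almost surely by the ergodic theorem. In view of (\ref{algoet}), we only have to prove $\inf_{k,\ell}e_{k,\ell}\le L^*$.

At order $k$, let $\mu$ be the law of $Z_0$ and let $\psi_k(z)=\EXP\{Y_0\mid Z_0=z\}$. Then $\varphi_{k,\ell}=A_\ell\psi_k$ and
\[
e_{k,\ell}=\EXP(Y_0-\psi_k(Z_0))^2+\|T_\ell(A_\ell\psi_k)-\psi_k\|_2^2 .
\]
By martingale convergence, $\psi_k(Z_0)$ converges in $L^2$ and the first term tends to $L^*$. Given $\varepsilon>0$, we can therefore find $k_1$ and a bounded Lipschitz function $u$ of the window of order $k_1$ with $\|\psi_k-u\|_2\le\varepsilon$ for all $k\ge k_1$. As a function of a longer window, $u$ keeps its Lipschitz constant $\Lambda$. Now $T_\ell$ is $1$-Lipschitz, $|T_\ell(y)-y|\le y^2/\ell$, and $\|\psi_k\|_4^4\le\EXP Y_0^4$. So the index $\ell$ given by Lemma \ref{lem:diff} satisfies
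\[
\|T_\ell(A_\ell\psi_k)-\psi_k\|_2\le\varepsilon+\zeta_{D_k}\left(\Lambda+(\EXP Y_0^4)^{1/4}\right)+Q_k^{-2}(\EXP Y_0^4)^{1/2}.
\]
Let $k\to\infty$ and then $\varepsilon\to0$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

The side information will be built from independent variables with a Cantor distribution. Up to a little noise, the response equals $1$ when a rare pattern occurs in the current covariate and the past is typical. Small balls around typical windows consist mostly of atypical ones, and large balls cannot single out the rare pattern. All limiting experts therefore predict nearly $0$. Finally, a clock added to the side information deprives the experts of high order, which may not have converged, of all their matches.

Let $\nu$ be the law of $\sum_{i\ge0}\beta_i5^{-i}$, where the digits $\beta_i$ are independent and uniform on $\{0,1\}$. Its support $\K$ lies in $[0,\frac14]\cup[1,\frac54]$. A subset of $\K^N$ {\it ignores first digits} if membership does not depend on the digits $\beta_0$ of the coordinates. In this subsection $B(z,r)$ is the closed Euclidean ball.

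For $\lambda\ge0$ define
\[
\Phi_\lambda(z)=\int e^{-\lambda(x-z)^2}\nu(dx),\qquad
\Pi_\lambda(dz,dx)=\nu(dz)\,\frac{e^{-\lambda(x-z)^2}}{\Phi_\lambda(z)}\,\nu(dx).
\]
Under $\Pi_\lambda$, the variable $z$ has law $\nu$, and $x$ has the density
\[
w_\lambda(x)=\int\frac{e^{-\lambda(x-z)^2}}{\Phi_\lambda(z)}\,\nu(dz)
\]
with respect to $\nu$. The function $\Delta(\lambda)=\int(x-z)^2d\Pi_\lambda$ is continuous and $\Delta(0)=25/48$. Fix $\lambda_0>0$ with $\Delta(\lambda_0)>1/4$.

\begin{lem}\label{lem:gibbs}
There are absolute constants $C,\gamma>0$ such that for every $\lambda\ge\lambda_0$:
\begin{itemize}
\item[(a)] $w_\lambda\le C$, \ $\int e^{\lambda(x-z)^2/2}\,d\Pi_\lambda\le C$, \ and $\lambda\Delta(\lambda)\le C$;
\item[(b)] some Borel set $F_\lambda\subset\K$ ignoring the first digit has $\int_{F_\lambda}w_\lambda\,d\nu\ge\nu(F_\lambda)+2\gamma$.
\end{itemize}
\end{lem}

\pf Let $\kappa=\ln2/\ln5$. Up to absolute constants, an interval of length $r$ has $\nu$-measure at most $r^\kappa$, and at least $\min(r,1)^\kappa$ if it is centered in $\K$. Hence, for an absolute $C'$,
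\[
\Phi_\lambda(z)\le C'\lambda^{-\kappa/2}\quad(z\in\R,\ \lambda>0),\qquad
\Phi_\lambda(z)\ge\lambda^{-\kappa/2}/C'\quad(z\in\K,\ \lambda\ge\lambda_0).
\]
These bounds control $w_\lambda$, and also the exponential moment, which equals $\int(\Phi_{\lambda/2}/\Phi_\lambda)\,d\nu$. The third bound in (a) follows from the second.

For (b), choose $j\ge1$ with $\tau:=\lambda25^{-j}\in[\lambda_0/25,\lambda_0]$. Write $x\in\K$ as $v+5^{-j}u$, where $u\in\K$ and $v$ is one of the $2^j$ numbers $\sum_{i<j}\beta_i5^{-i}$. When $x$ has law $w_\lambda\,d\nu$, the density of $u$ with respect to $\nu$ is
\begin{equation}\label{wbar}
\bar w(u)=2^{-j}\sum_vw_\lambda(v+5^{-j}u)=\int e^{-\tau(u-s)^2}\chi(ds).
\end{equation}
Here $\chi$ is the average over $v$ of the images of $\nu(dz)/\Phi_\lambda(z)$ under $z\mapsto5^j(z-v)$. Every unit interval has $\chi$-measure $O(5^{-j\kappa}\lambda^{\kappa/2})=O(1)$. Moreover $\chi((\frac14,1))=0$, because each interval $v+5^{-j}(\frac14,1)$ is a gap of $\K$.

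We claim that $\int|\bar w-1|\,d\nu$ is bounded away from zero over $\lambda\ge\lambda_0$. Otherwise it tends to zero along a sequence, and we may assume that $\tau$ converges and that $\chi$ converges vaguely. The limit measure is again uniformly bounded on unit intervals and vanishes on $(\frac14,1)$. The functions (\ref{wbar}) converge pointwise and boundedly to the function built from the limits, which must then equal $1$ on $\K$. That function is entire, so it equals $1$ on $\R$. The Fourier transform of a Gaussian has no zeros, so convolution with it is injective on tempered distributions. The limit measure is therefore $\sqrt{\tau/\pi}$ times Lebesgue measure, which contradicts the gap.

Call the positive infimum $4\gamma$, and take $F_\lambda=\{v+5^{-j}u:\ \bar w(u)>1\}$. This set ignores the first digit because $j\ge1$. The difference of its two measures is $\frac12\int|\bar w-1|\,d\nu\ge2\gamma$. \qed

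\begin{lem}[Small balls]\label{lem:small}
There are absolute constants $c_1,C_1>0$, and for each $\alpha>0$ a number $\theta_0>0$, such that the following holds. Let $N\ge1$, $R>0$, and let $E\subset\K$ be a Borel set with $\nu(E)\le\theta_0$. Let $H$ be the set of points of $\K^N$ with at most $\alpha N$ coordinates in $E$. Then there are Borel sets $G'\subset G\subset\K^N$ such that $G$ ignores first digits, $\nu^N(G')\ge1-C_1e^{-c_1N}$, and
\[
\nu^N(B(z,r)\cap G)\le2e^{-c_1N}\,\nu^N(B(z,r)\cap H)
\]
for all $z\in G'$ and all $r\in[R,2R]$ with $r^2\le N/4$.
\end{lem}

\pf Put $\sigma=\gamma^2/6$. The radii in question are covered by an absolutely bounded number of ranges
\[
r_0^2\le r^2\le r_0^2\left(1+\frac{\sigma}{C+\sigma}\right),\qquad 0<r_0^2\le N/4 .
\]
It suffices to treat one range, since we can then intersect the resulting sets $G$, and likewise the sets $G'$. By continuity and Lemma \ref{lem:gibbs}(a), there is $\lambda\ge\lambda_0$ with $\Delta(\lambda)+\sigma/\lambda=r_0^2/N$. Then $\lambda r_0^2\le(C+\sigma)N$, so $\lambda r^2\le\lambda r_0^2+\sigma N$ throughout the range.

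Let the pairs $(z_i,x_i)$, $i\le N$, be independent with law $\Pi_\lambda$, and let $\pi_z$ be the conditional law of $x$ given $z$. Define
\begin{align*}
G&=\left\{x\in\K^N:\ \#\{i:x_i\in F_\lambda\}\le N(\nu(F_\lambda)+\gamma)\right\},\\
\Sigma_z&=\left\{x\in\K^N:\ \lambda r_0^2-2\sigma N\le\lambda\|x-z\|^2\le\lambda r_0^2\right\}.
\end{align*}
By Hoeffding's inequality, $\PR\{z\notin G\}$ and $\PR\{x\in G\}$ are both at most $e^{-2\gamma^2N}$. The variable $\lambda\|x-z\|^2$ has mean $\lambda r_0^2-\sigma N$, and its summands have the uniformly bounded exponential moment of Lemma \ref{lem:gibbs}(a). Bernstein's inequality gives $\PR\{x\notin\Sigma_z\}\le2e^{-c'N}$ with $c'>0$ absolute. Finally, $\PR\{x\notin H\}\le2^N(C\theta_0)^{\alpha N}\le e^{-N}$ for small $\theta_0$. By Markov's inequality, the set
\[
G'=\left\{z\in G:\ \pi_z(G)\le e^{-\gamma^2N},\ \pi_z(\Sigma_z\cap H)\ge\tfrac12\right\}
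\]
has a complement of measure at most $2e^{-\gamma^2N}+4e^{-c'N}+2e^{-N}$.

Let $z\in G'$ and $\Phi=\prod_i\Phi_\lambda(z_i)$. We have $\nu^N(dx)=\Phi\,e^{\lambda\|x-z\|^2}\pi_z(dx)$ and $\Sigma_z\subset B(z,r)$. Therefore
\[
\nu^N(B(z,r)\cap G)\le\Phi\,e^{\lambda r_0^2+\sigma N-\gamma^2N},\qquad
\nu^N(B(z,r)\cap H)\ge\tfrac12\,\Phi\,e^{\lambda r_0^2-2\sigma N}.
\]
The ratio is at most $2e^{-\gamma^2N/2}$. Take $c_1=\min(\gamma^2/2,c',1)$. \qed

\begin{lem}[Large balls]\label{lem:large}
Let $N\ge32$, $z\in\K^N$ and $r^2\ge N/4$, and let $x$ have law $\nu^N$. Let $\F$ be generated by the digits $\beta_1,\beta_2,\ldots$ of $x_2,\ldots,x_N$. For every Borel set $E$,
\[
\PR\{x_1\in E,\ x\in B(z,r)\mid\F\}\le13^4\,\nu(E)\,\PR\{x\in B(z,r)\mid\F\}.
\]
\end{lem}

\pf Let $I$ be the set of $i\ge2$ for which $x_i$ and $z_i$ have different first digits. It is a uniform random subset, independent of $\F$ and $x_1$. The other digits contribute to $x_i-z_i$ an $\F$-measurable amount $e_i$ with $|e_i|\le1/4$. Hence
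\[
\sum_{i\ge2}(x_i-z_i)^2=\sum_{i\ge2}e_i^2+\sum_{i\in I}u_i
\]
with $\F$-measurable weights $u_i=1\pm2e_i\in[\frac12,\frac32]$. Put $\Psi(t)=\PR\{\sum_{i\in I}u_i\le t\mid\F\}$.

Suppose $t-\frac12\ge N/8$. A set whose weight lies in $(t-\frac12,t]$ has at least $N/12$ elements, and deleting any one of them leaves weight at most $t-\frac12$. Each set arises from at most $N$ such deletions. Thus $\Psi(t)\le13\Psi(t-\frac12)$.

Now $t_0=r^2-\sum e_i^2\ge3N/16\ge N/8+2$, so $\Psi(t_0)\le13^4\Psi(t_0-2)$. The probability on the left of the assertion is at most $\nu(E)\Psi(t_0)$. The one on the right is at least $\Psi(t_0-2)$, because $(x_1-z_1)^2<2$. \qed

\noindent\textbf{Proof of Theorem \ref{th:lower}.} Put $c=c_1/2$. We prove (\ref{fail}) with $\varepsilon$ replaced by an absolute multiple of $\varepsilon$, which suffices.

\medskip\noindent{\it Step 1: a bounded process.} Let $0<\varepsilon<1/10$. Choose $\alpha>0$ with $\alpha\ln(1/\varepsilon)\le c_1/4$. Then choose $\theta=2^{-i_0}\le\theta_0$ so small that
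\[
13^4\theta+\theta^2\le\varepsilon/2,\qquad6\theta\ln(1/\theta)-\ln(1-\theta^2)\le c_1/4 .
\]
The set $E=\{\beta_1=\cdots=\beta_{i_0}=1\}$ has measure $\theta$ and ignores the first digit. Next choose $k_0\ge32$ such that $b_k\le e^{cdk}$ and $2e^{-cN_k}\le\varepsilon/2$ for $k\ge k_0$, and
\[
\sum_{k\ge k_0}\left(C_1e^{-cN_k}+e^{-2\theta^2k}\right)\le\varepsilon\theta .
\]
Last, choose $a>0$ so small that $r_{k,\ell}/a\ge2\sqrt{N_k}$ for the finitely many experts with $k<k_0$.

For $k\ge k_0$, apply Lemma \ref{lem:small} with $N=N_k$ and $R=2^j/a$ for each of the $b_k$ occupied octaves $[2^j,2^{j+1})$. Let $G_k$ and $G_k'$ be the intersections of the sets $G$ and $G'$ so obtained. Then $\nu^{N_k}(G_k')\ge1-C_1e^{-cN_k}$.

Let $V_n$ have law $\nu^d$ and $U_n$ be uniform on $[0,1]$, all independent. Write $V_n^{(1)}$ for the first coordinate of $V_n$, and define
\[
S_n=\IND\left\{V_n^{(1)}\in E,\ V_{n-k}^n\in G_k\mbox{ for all }k\ge k_0\right\},
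\]
\[
Y_n=\begin{cases}\IND\{U_n\le1-\varepsilon\}&\mbox{if }S_n=1,\\ \IND\{U_n\le\theta^2\}&\mbox{if }S_n=0.\end{cases}
\]
The process $\{(aV_n,Y_n)\}$ is a stationary factor of an i.i.d.\ sequence, hence mixing. Consider the event
\[
\Omega_n=\Big\{V_{n-k}^n\in G_k'\ \mbox{ and }\sum_{t=n-k}^{n-1}Y_t\le3\theta k\ \mbox{ for all }k\ge k_0\Big\}.
\]
The $Y_t$ are bounded above by the i.i.d.\ indicators of $\{V_t^{(1)}\in E\}\cup\{U_t\le\theta^2\}$, whose mean is at most $2\theta$. Hoeffding's inequality and the choice of $k_0$ give $\PR(\Omega_n^c)\le\varepsilon\theta$. Since $G_k'\subset G_k$, we obtain
\begin{equation}\label{sizes}
(1-2\varepsilon)\theta\le\PR(\{Y_0=1\}\cap\Omega_0)\le\EXP Y_0^2\le(1+\varepsilon)\theta,\qquad\EXP(Y_0-S_0)^2\le2\varepsilon\theta .
\end{equation}
In particular $L^*\le2\varepsilon\theta$ whenever $X_n$ determines $V_n$.

\medskip\noindent{\it Step 2: the limiting experts.} From now on $Z_n$ and $\varphi_{k,\ell}$ refer to the process $\{(aV_n,Y_n)\}$. We claim that, almost surely on $\Omega_n$,
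\begin{equation}\label{blind}
\varphi_{k,\ell}(Z_n)\le\varepsilon\qquad\mbox{for all }k\mbox{ and }\ell .
\end{equation}
Fix an expert and a value $(az,y)$ that $Z_n$ takes on $\Omega_n$. Put $N=N_k$, $r=r_{k,\ell}/a$ and
\[
W=\left\{V_{-k}^0\in B(z,r),\ \|Y_{-k}^{-1}-y\|\le r'_{k,\ell}\right\}.
\]
We may assume $\PR(W)>0$. Since $U_0$ is independent of $(S_0,\IND_W)$,
\[
\varphi_{k,\ell}(az,y)\le\theta^2+\PR\{S_0=1\mid W\}.
\]
There are three cases.

If $k<k_0$, the ball contains $\K^N$. Then $W$ is independent of $V_0$, and $\PR\{S_0=1\mid W\}\le\theta$.

If $k\ge k_0$ and $r^2\ge N/4$, apply Lemma \ref{lem:large} to $x=V_{-k}^0$, with $V_0^{(1)}$ in the role of $x_1$. We may enlarge $\F$ by all the $U_t$ and by the $V_t$ with $t<-k$, which are independent of $x$. As $E$ and all the sets $G_{k'}$ ignore first digits, $Y_{-k}^{-1}$ is measurable with respect to the enlarged $\sigma$-field. Integrating over the event $\|Y_{-k}^{-1}-y\|\le r'_{k,\ell}$ gives $\PR\{S_0=1\mid W\}\le13^4\theta$.

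If $k\ge k_0$ and $r^2<N/4$, we use
\[
\PR(\{S_0=1\}\cap W)\le\nu^N(B(z,r)\cap G_k).
\]
Given all the $V_t$, the responses are independent. Each equals $1$ with probability at least $\theta^2$. It equals $0$ with probability $\varepsilon$ if $S_t=1$ and $1-\theta^2$ otherwise. The string $y$ has at most $3\theta k$ ones. If $V_{-k}^0$ lies in the set $H$ of Lemma \ref{lem:small}, at most $\alpha N$ of $S_{-k},\ldots,S_{-1}$ equal $1$. In that case the conditional probability of $Y_{-k}^{-1}=y$ is at least
\[
\theta^{6\theta k}\,\varepsilon^{\alpha N}(1-\theta^2)^k\ge e^{-c_1N/2}.
\]
So $\PR(W)\ge e^{-c_1N/2}\nu^N(B(z,r)\cap H)$. Since $z\in G_k'$, Lemma \ref{lem:small} gives $\PR\{S_0=1\mid W\}\le2e^{-cN}\le\varepsilon/2$. This proves (\ref{blind}).

\medskip\noindent{\it Step 3: choice of times.} For an integer $P\ge1$, let $h_n^{(k,\ell,P)}$ be the moving-window expert for $\{(aV_n,Y_n)\}$ restricted to the matches with $t\equiv n\pmod P$. Truncation has no effect, as the responses are binary. By mixing, stationarity and Lemma \ref{lem:diag},
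\[
h_n^{(k,\ell,P)}-\varphi_{k,\ell}(Z_n)\to0\qquad\mbox{in probability}.
\]
We define increasing powers of two $P_0=2,P_1,\ldots$ and increasing times $n_0,n_1,\ldots$ by induction. Given $P_0,\ldots,P_j$, let $\mathcal B_{j,n}$ be the event that $h_n^{(k,\ell,P_i)}>\varphi_{k,\ell}(Z_n)+\varepsilon$ for some $i\le j$, $k<2^{j+1}$ and $\ell\le m_k$. These are finitely many triples, so we can choose $n_j$ with
\[
\frac1{n_j}\sum_{n\le n_j}\PR(\mathcal B_{j,n})\le2^{-j}.
\]
Then take a power of two $P_{j+1}>\max(n_j,P_j)$. Note that $P_i\ge2^{i+1}$. By summability,
\begin{equation}\label{rare}
\frac1{n_j}\sum_{n\le n_j}\IND_{\mathcal B_{j,n}}\to0\qquad\mbox{almost surely}.
\end{equation}

\medskip\noindent{\it Step 4: the clock.} Let $\omega$ be a uniform $2$-adic integer, independent of everything else. The {\it level} of time $t$ is the largest $i$ such that $2^i$ divides $\omega+t$; almost surely all levels are finite. The {\it reading} at a time $t$ of level $i$ is the pair $(i,\ (\omega+t)\bmod P_i)$. Each level has finitely many possible readings. Put
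\[
R_i=\max\{r_{k,\ell}:\ k<2^{i+1},\ \ell\le m_k\}.
\]
Assign real numbers to the readings one at a time, in order of level, so that the number given to a reading of level $i$ exceeds all earlier ones by more than $R_i+2a$. As $R_i$ is nondecreasing, that number then differs from every other assigned number by more than $R_i+2a$. Let $M_t$ be the number assigned to the reading at time $t$, and set
\[
X_t=aV_t+(M_t,0,\ldots,0).
\]
The map $\omega\mapsto\omega+1$ is ergodic, and the product of an ergodic system with a mixing one is ergodic. So $\{(X_n,Y_n)\}$ is stationary and ergodic. Also $X_t$ determines $M_t$ and $V_t$, and therefore $L^*\le2\varepsilon\theta$.

Consider the expert $(k,\ell)$ for this process at time $n$. Let $i$ be the largest level among the times $n-k,\ldots,n$, attained at $s$. Then $k+1<2^{i+1}$, so $r_{k,\ell}\le R_i$. If $t$ is a match, then $|M_s-M_{s-(n-t)}|\le R_i+5a/4$. The two readings are thus equal, and $P_i$ divides $n-t$. Conversely, a shift by a multiple of $P_i$ preserves every reading of level at most $i$, so it gives $M_{t-k}^t=M_{n-k}^n$. We conclude that
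\[
h_n^{(k,\ell)}=h_n^{(k,\ell,P_i)} .
\]

Now let $n\le n_j$ and suppose that $\Omega_n\setminus\mathcal B_{j,n}$ occurs. If $i>j$, then $P_i>n$, so the expert has no match and predicts $0$. If $i\le j$, then $k<2^{j+1}$, and by (\ref{blind}) it predicts at most $2\varepsilon$. Every convex combination of the experts is therefore at most $2\varepsilon$. By (\ref{sizes}), (\ref{rare}) and the ergodic theorem, almost surely
\[
\liminf_{j\to\infty}L_{n_j}(g)\ge(1-2\varepsilon)^2\,\PR(\{Y_0=1\}\cap\Omega_0)\ge(1-2\varepsilon)^3\theta .
\]
Together with (\ref{sizes}), this proves the first assertion.

\medskip\noindent{\it Step 5: bounded i.i.d.\ side information.} Take $X_n=aV_n$. Redefine $\mathcal B_{j,n}$ as the event that $h_n^{(k,\ell)}>\varphi_{k,\ell}(Z_n)+\varepsilon$ for some $k\le j$ and $\ell\le m_k$. As in Step 3, there are increasing times $n_j$ satisfying (\ref{rare}). Spread the prior mass $2^{-k}e^{-n_k}$ evenly over the experts of order $k\ge2$, and the remaining mass over those of order $1$. All losses lie in $[0,1]$. So at times $n\le n_j$ the orders $k>j$ have total weight at most $e^{\sqrt{n_j}-n_j}/q_{1,1}$, which is below $\varepsilon$ for large $j$. Then $g_n\le3\varepsilon$ on $\Omega_n\setminus\mathcal B_{j,n}$, and we conclude as in Step 4. \qed

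\begin{rem}[{\sc Other kernels}]\label{rem:kernel}
Following Remark 2.1 of \cite{BBGO}, give the index $t$ the weight
\[
K\big(\|X_{t-k}^t-X_{n-k}^n\|/r_{k,\ell}\big)\,K\big(\|Y_{t-k}^{t-1}-Y_{n-k}^{n-1}\|/r'_{k,\ell}\big).
\]
Theorem \ref{th:lower} remains true if $K\ge0$ is continuous and nonincreasing, $K(0)>0$ and $K(1)=0$. Indeed, $K(u)=\eta([u,1])$ for an atomless measure $\eta$ on $[0,1]$. The numerator and the denominator of the expert are then integrals of those of the moving windows with radii $(sr_{k,\ell},s'r'_{k,\ell})$ against $\eta(ds)\eta(ds')$. They converge by the uniformity in the proof of Lemma \ref{lem:diag}.

Choose $s_0>0$ with $\eta([0,s_0])\le\varepsilon\,\eta((s_0,1])$. By monotonicity in $s$, the values $s\le s_0$ contribute at most a fraction $\varepsilon$ of the denominator. The radii $sr_{k,\ell}$ with $s_0\le s\le1$ occupy at most a constant times $b_k$ octaves, and this constant is absorbed in the choice of $k_0$. Running Steps 1 and 2 with these radii gives (\ref{blind}) with $2\varepsilon$ in place of $\varepsilon$. Steps 3 to 5 then apply as before, since $K$ vanishes beyond $1$.
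\end{rem}

\subsection{Proof of Theorem \ref{th:nn}}

Again it suffices to obtain the bounds with a multiple of $\varepsilon\in(0,1)$. Put $p_k=\inf_\ell p_{k,\ell}$. Take independent random variables as follows: signs $\xi_n$ uniform on $\{-1,1\}$, variables $U_n$ uniform on $[0,1]$, and positive integers $I_n$ with $\PR\{I_n\ge j\}=1/j$. For numbers $1\le a_1\le a_2\le\cdots$ to be chosen, set
\[
X_n=(a_{I_n}U_n,0,\ldots,0),\qquad Y_n=\xi_n+\varepsilon\xi_{n+1}.
\]
This process is stationary and ergodic. It satisfies (\ref{cont}) because the first coordinate of $X_0$ has a density and is independent of the other coordinates of $Z_0$. Since $Y_{n-1}$ determines $\xi_n$, we have $L^*=\varepsilon^2$. We shall show that $g_n$ hardly depends on $\xi_n$.

Choose $k_0$ with $\sum_{k\ge k_0}e^{-\sqrt k}\le\varepsilon$. Let $j(k)=1$ for $k<k_0$ and $j(k)=\lfloor\sqrt k\rfloor$ otherwise, and put
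\[
W_{n,k}=\Big\{\max_{n-k\le t\le n}I_t\ge j(k)\Big\}.
\]
Then $\PR(\bigcap_kW_{n,k})\ge1-\varepsilon$. For distinct $s,t\in\{k+1,\ldots,n-1\}$, consider
\[
\Delta_{s,t}=\|X_{n-k}^n-X_{t-k}^t\|^2-\|X_{n-k}^n-X_{s-k}^s\|^2 .
\]
Condition on all the $I_i$. On $W_{n,k}$, pick $b\in[n-k,n]$ with $I_b\ge j(k)$, and put $b'=b-(n-t)$. The mixed terms of the first squared norm pair times at distance $n-t$, and those of the second pair times at distance $n-s$. Hence $\Delta_{s,t}$ is a quadratic polynomial in the $U_i$ in which $U_bU_{b'}$ has the coefficient $-2a_{I_b}a_{I_{b'}}$.

Condition also on the other $U_i$, and let $\tilde U_b,\tilde U_{b'}$ be independent copies of $U_b,U_{b'}$. We use the decoupling argument of Costello, Tao and Vu \cite{CTV}. By two applications of the Cauchy--Schwarz inequality, the fourth power of the conditional probability of $|\Delta_{s,t}|\le16k$ is at most the probability that this inequality holds at all four points of $\{U_b,\tilde U_b\}\times\{U_{b'},\tilde U_{b'}\}$. Taking the alternating sum of the four values, we bound the latter by
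\[
\PR\left\{2a_{j(k)}\,|U_b-\tilde U_b|\,|U_{b'}-\tilde U_{b'}|\le64k\right\}.
\]
This tends to zero as $a_{j(k)}\to\infty$. Each $j$ equals $j(k)$ for only finitely many $k$. We can therefore choose the $a_j$ so that, for all $k,n,s,t$,
\[
\PR\left(\{|\Delta_{s,t}|\le16k\}\cap W_{n,k}\right)\le2^{-k}\varepsilon\,(\varepsilon p_k/8)^2 .
\]
By Markov's inequality, for each $n$ the following has probability at least $1-2\varepsilon$:
\begin{equation}\label{pairs}
\#\{(s,t):\ s\ne t,\ |\Delta_{s,t}|\le16k\}\le(\varepsilon p_kn/8)^2\qquad\mbox{for every }k .
\end{equation}

Now reverse the sign of $\xi_n$. Among the data available at time $n$, this alters only $Y_{n-1}$, by $2\varepsilon$. Let $J$ and $J'$ be the neighbor sets of an expert before and after the change. The responses contribute between $0$ and $16k$ to each squared distance. So $|\Delta_{s,t}|\le16k$ whenever $t\in J\setminus J'$ and $s\in J'\setminus J$. These two sets have the same size, and (\ref{pairs}) gives $|J\setminus J'|\le\varepsilon p_kn/8$. If $J$ is nonempty, then $|J|\ge p_kn/2$. On the event (\ref{pairs}), the prediction of every expert thus changes by at most
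\[
\frac{4\,|J\setminus J'|}{|J|}+2\varepsilon\le3\varepsilon .
\]
Of the past losses of an expert, only the one at time $n-1$ changes, and it lies in $[0,16]$. Each weight $v_{k,\ell,n}$ is therefore multiplied by a factor between $e^{-32/\sqrt n}$ and $e^{32/\sqrt n}$. All predictions lie in $[-2,2]$, so the new prediction $g_n'$ satisfies
\[
\EXP|g_n-g_n'|\le3\varepsilon+4\cdot2\varepsilon+2\big(e^{32/\sqrt n}-1\big)=11\varepsilon+o(1).
\]
By symmetry $2\,\EXP\{g_n\xi_n\}=\EXP\{(g_n-g_n')\xi_n\}$, and by independence $\EXP\{g_n\xi_{n+1}\}=0$. Hence
\[
\EXP(g_n-Y_n)^2\ge\EXP Y_n^2-2\,\EXP\{g_n\xi_n\}\ge1-11\varepsilon-o(1),
\]
and averaging over time gives the stated bound. Since $L_n(g)\le16$, almost sure convergence to $L^*$ would imply convergence in mean, which is impossible for small $\varepsilon$. \qed

\end{document}
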